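# Secure Degrees of Freedom of the Fast-Fading Gaussian Diamond-Wiretap Channel with an Informed Source and Blind Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian diamond-wiretap channel when the channel state information (CSI) is held by the source instead of the relays. All wireless terminals have one antenna, and both receivers know the fading. The fading is real and i.i.d. over time, with a bounded density and gains bounded away from zero and infinity. For $M\ge2$ relays without CSI and link degrees of freedom (d.o.f.) $\alpha_1,\dots,\alpha_M$, we show that the secure d.o.f. is $\min\{1,\frac12\sum_k\min\{\alpha_k,1\}\}$. This value is achieved if the source knows either the legitimate channel or the eavesdropper's channel. It cannot be improved even if the source knows both in advance. For equal links, we also find the secure d.o.f. when the source and any given number of relays know the legitimate channel. Giving the eavesdropper's CSI to the source is again of no benefit.

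The converse rests on an extension of the aligned images bound to inputs that depend arbitrarily on the fading. In the d.o.f. sense, each bit of mutual information between the input and the fading buys at most one bit of entropy difference between two receivers.

## I. Introduction

The wiretap channel was introduced by Wyner [1] and solved in the general discrete memoryless case by Csiszár and Körner [2]. For Gaussian networks, much of what is known concerns the secure d.o.f. Xie and Ulukus [3] determined it for several one-hop networks by aligning jamming signals. Mukherjee, Xie, and Ulukus [4] treated the case without the eavesdropper's CSI.

Lee, Zhao, and Khisti [5] extended this study to two hops. In their diamond-wiretap channel, a source feeds relays through finite-capacity links, and the relays transmit over a fading channel that an eavesdropper overhears. They found the secure d.o.f. for two relays with and without the eavesdropper's CSI, and for $M$ relays with equal links in the latter case. For moderate link capacities, the eavesdropper's CSI strictly helps. Later work allowed the links to be wiretapped [6] and the relays to cooperate [7].

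In [5] and [6], the relays have CSI and the source has none. In a centralized radio access network, the opposite placement is just as natural: a central processor holds the CSI, and the relays are simple radio heads. This paper asks what the CSI is worth when it sits on that side of the links.

The question is not settled by letting the source forward the CSI. Under fast fading, a description of the CSI competes with the message and the artificial noise for link capacity. The source can also mix all three, for example by choosing, among many descriptions of the message, one whose relay signals nearly cancel at the eavesdropper.

We show that no such mixture improves on four elementary schemes. When the relays have no CSI, each secure d.o.f. costs at least two link d.o.f. Knowledge of either channel at the source is optimal, and knowledge of both adds nothing. For equal links, we then give the legitimate CSI to $K$ of the relays and find the exact secure d.o.f. The case $K=M$ shows that the $M$-relay formula of [5] for no eavesdropper's CSI remains valid even if the source is told the eavesdropper's entire fading sequence.

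The closest converse tool is the aligned images bound of Davoodi and Jafar [8], which is used in [4]–[6]. It assumes a bound on the peak density of the fading given the transmitter's CSI, and it covers quantized feedback by conditioning on the feedback. Here the link messages carry data and CSI inseparably, so conditioning on them would also remove the data. We therefore prove an inequality for an arbitrary joint law of input and fading.

For one channel use, the geometry behind this inequality is that of the point–tube incidence estimates of Fu and Ren [9]. Those estimates build on the Fourier-analytic arguments of Guth, Solomon, and Wang [10] and Vinh [11]. A converse needs a version for $n$ channel uses, with no spacing assumptions and with an error $n\cdot o(\log P)$ uniformly in $n$. We obtain it by combining the Fourier argument with a minimax step. We combine the resulting inequality with the trade-off between rate and relay randomness introduced in [5].

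Section II gives the model and Section III the main results. Sections IV and V contain the converse and the achievability proofs. Section VI treats informed relays, and Section VII concludes.

## II. System Model

A source is connected to $M\ge2$ relays by orthogonal links of capacities $C_1\ge\dots\ge C_M$. At time $t$, relay $k$ sends $X_k(t)$, subject to $\frac1n\sum_tX_k^2(t)\le P$. The legitimate destination and the eavesdropper receive, respectively,

$$Y(t)=\sum_{k=1}^Mh_k(t)X_k(t)+N_1(t),\qquad Z(t)=\sum_{k=1}^Mg_k(t)X_k(t)+N_2(t),$$

where the noises are independent standard Gaussians. The $2M$ real gains are drawn i.i.d. over time from a bounded joint density, and $1/L\le|h_k(t)|,|g_k(t)|\le L$. Let $\mathbf h$ and $\mathbf g$ denote all legitimate and all eavesdropper gains in a block of length $n$, and let $S=(\mathbf h,\mathbf g)$. Both receivers know $S$.

The message $W\sim\mathrm{Unif}[1:2^{nR}]$ is independent of $S$. The source stochastically maps $W$ and its CSI, which is $\mathbf h$, $\mathbf g$, or both, to link messages $J=(J_1,\dots,J_M)$ with $J_k\in[1:2^{nC_k}]$. Until Section VI, the relays are *blind*: relay $k$ forms its input sequence from $J_k$ and its own independent randomness only.

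A rate $R$ is achievable if the error probability and $\frac1nI(W;Z|S)$ can both be made to vanish as $n\to\infty$. Symbols without a time index denote whole blocks. We assume $C_k/(\frac12\log P)\to\alpha_k$ as $P\to\infty$. The secure d.o.f. $d_s$ is the limit of the secrecy capacity divided by $\frac12\log P$.

Logarithms are to base 2, and $\mathsf h(\cdot)$ is differential entropy. The letter $c$ denotes positive constants, not always the same, that do not depend on $n$ or $P$.

## III. Main Results

**Theorem 1.** *Suppose that the relays are blind. If the source knows $\mathbf h$, or $\mathbf g$, or both, then*

$$d_s=\min\Big\{1,\ \frac12\sum_{k=1}^M\min\{\alpha_k,1\}\Big\}.\tag{1}$$

*If it knows neither, then $d_s=0$.*

For example, let $M=2$ and $\alpha_1=\alpha_2=\frac13$. By [5], relays with full CSI achieve $d_s=\frac23$, and relays with only the legitimate CSI achieve $d_s=\frac59$. If the CSI is moved to the source, both values fall to $\frac13$.

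The converse allows the source to know the whole fading sequence in advance. The schemes use only the current gains of one channel.

The main tool is the following inequality.

**Theorem 2.** *Let $M\ge1$, let $w\ge2$ be an integer, and let $Q=2^{w^2}$. Let $X\in([0:Q-1]^M)^n$ and $G\in([-L,L]^M)^n$ have any joint law for which $G$ has a density and $\mathsf h(G)$ is finite. Fix $a\in([-L,L]^M)^n$, and put*

$$Y(t)=\lfloor a(t)\cdot X(t)\rfloor,\qquad Z(t)=\lfloor G(t)\cdot X(t)\rfloor .$$

*Then, with $c$ depending only on $M$ and $L$,*

$$H(Y|G)-H(Z|G)\le I(X;G)-\mathsf h(G)+c\,nw\log w.\tag{2}$$

The last term is $n\cdot o(\log Q)$. When $X$ is independent of $G$ and the fading has a bounded density per symbol, (2) reduces to the aligned images bound of [8] at the d.o.f. level.

**Remark 1.** The coefficient of $I(X;G)$ cannot be reduced. Let $M=2$ and $a(t)=(1,0)$. Let the $G(t)$ be i.i.d. uniform on $[1,2]\times[-4,-2]$. Take $X_1$ uniform and independent of $G$, and $X_2(t)=\lfloor-G_1(t)X_1(t)/G_2(t)\rfloor$. Then $H(Y|G)=n\log Q$, $H(Z|G)\le cn$, and $I(X;G)\le n\log Q$.

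## IV. Converse

Let $w\ge2$ be the smallest integer with $Q=2^{w^2}\ge\sqrt P$. Then $\log Q=\frac12\log P+o(\log P)$ and $w\log w=o(\log P)$. We write $A\lesssim B$ for $A\le B+c\,nw\log w$. For large $n$, this notation also absorbs the $o(n)$ terms from Fano's inequality and the secrecy constraint.

### A. Deterministic model

We use the standard discretization, as in [8]. We include the argument because our inputs depend on the fading.

**Lemma 1.** *Let $Y(t)=\sigma(t)(\bar Y(t)+e(t))+N(t)$, where $\bar Y(t)$ is an integer, $|e(t)|\le c$, and $\sigma(t)$ is a function of side information $S'$ with $1/L\le|\sigma(t)|\le L$. Suppose that the standard Gaussian noise $N$ is independent of $(T,S',\bar Y,e)$. Then $|I(T;Y|S')-I(T;\bar Y|S')|\le cn$.*

*Proof.* We have $I(T;Y|\bar Y,S')\le\mathsf h(Y-\sigma\bar Y)-\mathsf h(N)\le cn$. Also $I(T;\bar Y|Y,S')\le H(\bar Y-\lfloor Y/\sigma\rfloor)\le cn$, because integer variables with bounded second moment have bounded entropy. ∎

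Write $\lfloor X_k(t)\rfloor=\bar X_k(t)+Q\tilde X_k(t)$ with $\bar X_k(t)\in[0:Q-1]$. The power constraint gives $H(\tilde X)\le cn$. For $\mathcal B\subseteq[1:M]$, put

$$\bar Y_{\mathcal B}(t)=\Big\lfloor\sum_{k\in\mathcal B}h_k(t)\bar X_k(t)\Big\rfloor,\qquad\bar Z_{\mathcal B}(t)=\Big\lfloor\sum_{k\in\mathcal B}g_k(t)\bar X_k(t)\Big\rfloor.$$

We omit the subscript when $\mathcal B=[1:M]$. Condition on $\tilde X$, subtract its contribution from the outputs, and apply Lemma 1. This shows that, for $T=W$ or $T=J$, replacing $Y,Z$ by $\bar Y,\bar Z$ changes $I(T;Y|S)$ and $I(T;Z|S)$ by at most $cn$.

Theorem 2 will be used in the following two forms.

**Lemma 2.** *Let $T$ take finitely many values.*

*(a) If $X-(T,\mathbf h)-\mathbf g$ is a Markov chain, then*
$$H(\bar Y|S)-H(\bar Z|S)\lesssim I(T;\mathbf g|\mathbf h).$$

*(b) Let $\mathcal B\neq\emptyset$, and let $Y'(t)=\lfloor\sum_{k\in\mathcal B}a_k(t)\bar X_k(t)\rfloor$, where the $a_k(t)$ are functions of $S$ bounded by a constant. If $X_{\mathcal B}-T-S$ is a Markov chain, then*
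$$H(Y'|T,S)-H(\bar Y_{\mathcal B}|T,S)\lesssim I(T;\mathbf h).$$

*Proof.* (a) Apply Theorem 2 given each value of $\mathbf h$, with $G=\mathbf g$ and $a=\mathbf h$, and average. The result follows from $I(\bar X;\mathbf g|\mathbf h)\le I(T;\mathbf g|\mathbf h)$ and from $\mathsf h(\mathbf g|\mathbf h)\ge-cn$. The latter holds because the fading density is bounded and has bounded support.

(b) Given $T=u$, the input $\bar X_{\mathcal B}$ is independent of $S$. Apply Theorem 2 to this conditional law, with $G=\mathbf h_{\mathcal B}$ and with $L$ enlarged if necessary. For every fixed array $a$, it gives
$$H(\lfloor a\cdot\bar X_{\mathcal B}\rfloor\,|\,T=u)-H(\bar Y_{\mathcal B}|S,T=u)\lesssim-\mathsf h(\mathbf h_{\mathcal B}|T=u).$$
Average over $a=a(S)$ and over $u$. Finally, $-\mathsf h(\mathbf h_{\mathcal B}|T)\le I(T;\mathbf h)+cn$. ∎

### B. Proof for the converse part of Theorem 1

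Let the source know $S$. Fano's inequality and the Markov chain $W-(J,S)-(Y,Z)$ give

$$nR\lesssim I(J;Y|S)\lesssim H(\bar Y|S)-H(\bar Y|J,S).\tag{3}$$

In particular, $d_s\le1$. Using the secrecy constraint as well, we have

$$\begin{aligned}nR&\lesssim I(W;J|S)-I(W;Z|S)=I(W;J|Z,S)\\&\le H(J|S)-I(J;Z|S)\\&\lesssim H(J|S)-H(\bar Z|S)+H(\bar Z|J,S).\end{aligned}\tag{4}$$

Add (3) and (4), and apply both parts of Lemma 2 with $T=J$:

$$\begin{aligned}2nR&\lesssim H(J|S)+\big[H(\bar Y|S)-H(\bar Z|S)\big]+\big[H(\bar Z|J,S)-H(\bar Y|J,S)\big]\\&\lesssim H(J|S)+I(J;\mathbf g|\mathbf h)+I(J;\mathbf h)\\&=H(J).\end{aligned}\tag{5}$$

Hence $2d_s\le\sum_k\alpha_k$.

The three terms in the second line of (5) correspond to three uses of the links: carrying data and artificial noise, steering signals away from the eavesdropper, and steering relay noise away from the destination. They add up to exactly $H(J)$, so no use is cheaper than another.

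Next, let $\mathcal B=[2:M]$, and define $Y'$ as in Lemma 2(b) with $a_k=h_k-h_1g_k/g_1$. At each time, $\bar Y-(h_1/g_1)\bar Z-Y'$ is bounded. Therefore

$$\begin{aligned}nR&\lesssim I(W;\bar Y|S)-I(W;\bar Z|S)\le H(\bar Y|\bar Z,S)\\&\lesssim H(Y'|S)\le H(J_{\mathcal B}|S)+H(Y'|J_{\mathcal B},S).\end{aligned}\tag{6}$$

Given $J_{\mathcal B}$, the inputs $X_{\mathcal B}$ are independent of $(J_1,X_1,S)$. Conditioning the last entropy in (3) on $\bar X_1$ thus gives

$$nR\lesssim n\log Q-H(\bar Y_{\mathcal B}|J_{\mathcal B},S).\tag{7}$$

Add (6) and (7), and apply Lemma 2(b) with $T=J_{\mathcal B}$:

$$2nR\lesssim n\log Q+H(J_{\mathcal B}|S)+I(J_{\mathcal B};\mathbf h)\le n\log Q+H(J_{\mathcal B}).$$

Hence $2d_s\le1+\sum_{k\ge2}\alpha_k$. Since $\alpha_1\ge\dots\ge\alpha_M$, the minimum of the three bounds on $d_s$ equals (1).

If the source has no CSI, both parts of Lemma 2 apply with $T=W$. They give $nR\lesssim I(W;\bar Y|S)-I(W;\bar Z|S)\lesssim I(W;S)=0$. ∎

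### C. Proof of Theorem 2

In this subsection, $X,Y,Z,G$ are as in Theorem 2, and constants depend only on $M$ and $L$. We view $X$ and $Z$ at a resolution that may change with time and may depend on the outcome.

A *profile* is a vector $j\in\mathcal J=[0:w]^n$, and $|j|=\sum_tj_t$. Let $\rho_i=2^{wi}$. For an input or output sequence $v$, let $v_j(t)=\lfloor v(t)/\rho_{j_t}\rfloor$ (coordinatewise) if $j_t<w$, and $v_j(t)=0$ if $j_t=w$.

Expand $v(t)$ in base $2^w$ into $w$ digits, absorbing the sign and any overflow into the top digit. A digit of $X(t)$ consists of the corresponding digits of its $M$ coordinates. The digits are indexed by $\mathcal E=[1:n]\times[0:w-1]$. Each takes at most $2^b$ values, for an integer $b\le cw$. Knowing $v_j$ is equivalent to knowing the digits in

$$D_j=\{(t,i)\in\mathcal E:i\ge j_t\}.$$

For each fixed $j$, define the random variables $\varphi_j=-\log p(X_j)$ and $\psi_j=-\log p(Z_j|G)$. Let

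$$\Phi=\operatorname E\min_{j\in\mathcal J}\big(\varphi_j+\psi_j+2w|j|\big).$$

For any random profile $\kappa$, however it depends on $(X,G)$,

$$\operatorname E\varphi_\kappa\le H(X_\kappa,\kappa)\lesssim\operatorname E\varphi_\kappa,\qquad\operatorname E\psi_\kappa\le H(Z_\kappa,\kappa|G)\lesssim\operatorname E\psi_\kappa.\tag{8}$$

For $X$, the lower bound follows from $\Pr(X_j=\xi,\kappa=j)\le\Pr(X_j=\xi)$. The upper bound is Gibbs' inequality for the distribution $(j,\xi)\mapsto\Pr(X_j=\xi)/|\mathcal J|$. The argument for $Z$ is the same, given $G$.

#### 1) An incidence estimate

Let $f(x)\ge0$ be a function on $([0:Q-1]^M)^n$. Let $F(g,z)\ge0$ be a function of $g\in([-L,L]^M)^n$ and of integer sequences $z$ with $|z(t)|\le MLQ+1$. Define

$$f_j(\xi)=\sum_{x:\,x_j=\xi}f(x),\qquad F_j(g,\zeta)=\sum_{z:\,z_j=\zeta}F(g,z),$$

with norms $\|f_j\|^2=\sum_\xi f_j(\xi)^2$ and $\|F_j\|^2=\int\sum_\zeta F_j(g,\zeta)^2\,dg$.

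For a profile $k$, let $\mathcal R_k(g)$ be the set of pairs $(x_k,z_k)$ obtained from some input $x$ and its output $z(t)=\lfloor g(t)\cdot x(t)\rfloor$. Put

$$\mathcal I_k(f,F)=\int\sum_{(\xi,\zeta)\in\mathcal R_k(g)}f_k(\xi)F_k(g,\zeta)\,dg.$$

The next lemma is the standard $L^2$ smoothing estimate for the Radon transform, applied at each time separately.

**Lemma 3.** $\displaystyle\mathcal I_k(f,F)\le2^{cnw}\max_{j\in\mathcal J}2^{w(|k|-|j|)}\|f_j\|\,\|F_j\|.$

*Proof.* Write $\hat u(\eta)=\sum_xu(x)e^{-2\pi\mathrm i\eta\cdot x}$. For a finitely supported $u\ge0$ on $\mathbb Z^d$ and positive integers $r_1,\dots,r_d$, we have

$$\int_{|\eta_l|\le L/r_l\ \forall l}|\hat u(\eta)|^2d\eta\le\frac{c^d}{\prod_lr_l}\sum_{\text{cells }\Gamma}u(\Gamma)^2,\tag{9}$$

where the cells are the boxes of the grid with side lengths $r_l$. To see this, bound the indicator of the domain by $c^d\exp(-\pi\sum_lr_l^2\eta_l^2)$. The integral is then at most
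$$\frac{c^d}{\prod_lr_l}\sum_{x,x'}u(x)u(x')\exp\Big(-\pi\sum_l\frac{(x_l-x_l')^2}{r_l^2}\Big).$$
Group the points by cells, use $2u(\Gamma)u(\Gamma')\le u(\Gamma)^2+u(\Gamma')^2$, and sum the Gaussian over the cell offsets. This proves (9).

If $(x_k,z_k)\in\mathcal R_k(g)$, then $|z(t)-g(t)\cdot x(t)|\le c_0\rho_{k_t}$ for all $t$, where $c_0=2ML+2$. Choose a function $\chi\ge0$ with $\chi\ge1$ on $[-c_0,c_0]$ whose Fourier transform is bounded and supported in $[-1,1]$. A dilated multiple of the Fejér kernel will do. Fourier inversion gives

$$\begin{aligned}\mathcal I_k&\le\int\sum_{x,z}f(x)F(g,z)\prod_t\chi\Big(\frac{z(t)-g(t)\cdot x(t)}{\rho_{k_t}}\Big)dg\\&\le c^n2^{w|k|}\int\!\!\int_{[-1,1]^n}|\hat F(g,s)|\,\big|\hat f(s_1g(1),\dots,s_ng(n))\big|\,ds\,dg,\end{aligned}$$

where $\hat F$ is the transform in $z$.

Up to a null set, $[-1,1]^n$ is the union of the shells
$$\Omega_j=\{s:\rho_{j_t+1}^{-1}<|s_t|\le\rho_{j_t}^{-1}\text{ for all }t\},\qquad j\in\{0,1,2,\dots\}^n.$$
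Let $j'_t=\min\{j_t,w\}$. Merging cells can only increase the right side of (9), so

$$\int\!\!\int_{\Omega_j}|\hat F|^2\,ds\,dg\le c^n2^{-w|j|}\|F_{j'}\|^2.$$

For $u\ge0$ on $\mathbb R^M$, the substitution $\eta=sg$ gives

$$\int_{\rho_{i+1}^{-1}<|s|\le\rho_i^{-1}}\int_{[-L,L]^M}u(sg)\,dg\,ds\le2^{1+wM}\rho_i^{M-1}\int_{\|\eta\|_\infty\le L/\rho_i}u(\eta)\,d\eta.$$

Apply this at each time $t$, and then apply (9) in dimension $Mn$:

$$\int\!\!\int_{\Omega_j}\big|\hat f(s_1g(1),\dots,s_ng(n))\big|^2ds\,dg\le2^{cnw}2^{-w|j|}\|f_{j'}\|^2.$$

Now use the Cauchy–Schwarz inequality on each shell and sum over $j$. The sums over $j_t\ge w$ are geometric, so the total is at most $(w+2)^n$ times the largest term with $j\in\mathcal J$. ∎

#### 2) Separating the input from the output

Lemma 3 involves $L^2$ norms, which atypical outcomes can dominate. There are too many profiles to remove these outcomes one profile at a time. Instead, we attach a short label to each outcome that controls all profiles at once. The first step is a version of Shearer's inequality [12] in which the random set may depend on the data.

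**Lemma 4.** *Let $V$ be the digit array of $X$ or of $Z$, and let $G'$ be either $G$ or a constant. Let $D\subseteq\mathcal E$ be a random set, and put $u_e=\Pr(e\in D|X,G)$. Let $\bar u\in\{0,\frac1w,\dots,1\}^{\mathcal E}$ be a function of $(X,G)$. Let $\tau\sim\mathrm{Unif}[1:w]$ be independent of everything else, and put $D^\circ=\{e:\bar u_e\ge\tau/w\}$. Then*

$$H(V_{D^\circ},D^\circ|G')\lesssim H(V_D,D|G')+b\operatorname E\|u-\bar u\|_1.$$

*Proof.* Order $\mathcal E$ by decreasing $\bar u_e$, breaking ties in a fixed way. Define
$$\iota_e=-\log p(V_e\,|\,\text{earlier digits},\bar u,G'),\qquad\ell_e=\min\{\lfloor\iota_e\rfloor,b\}.$$
Since $\Pr(\iota_e>b+s)\le2^{-s}$, we have $\operatorname E(\iota_e-\ell_e)\le3$.

The set $D^\circ$ is an initial segment of the order, it is determined by $(\bar u,\tau)$, and $H(\bar u,\tau)\lesssim0$. The chain rule therefore gives

$$\begin{aligned}H(V_{D^\circ},D^\circ|G')&\lesssim\operatorname E\sum_e\bar u_e\iota_e\lesssim\operatorname E\sum_eu_e\ell_e+b\operatorname E\|u-\bar u\|_1\\&=\operatorname E\sum_{e\in D}\ell_e+b\operatorname E\|u-\bar u\|_1.\end{aligned}$$

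Fix a set $d$, digit values $v$, and an integer vector $l$. Given $(\bar u,G')$ and the earlier digits, the event $\{V_e=v_e,\ \iota_e\ge l_e\}$ has probability at most $2^{-l_e}$. Exposing the digits in order, we obtain
$$\Pr(V_d=v,\ D=d,\ \ell=l\,|\,\bar u,G')\le2^{-\sum_{e\in d}l_e}.$$
Hence
$$\operatorname E\sum_{e\in D}\ell_e\le H(V_D,D,\ell\,|\,\bar u,G')\le H(V_D,D|G')+nw\log(b+1).\qquad∎$$

For $m\in\mathbb R^{\mathcal E}$, write $m(D)=\sum_{e\in D}m_e$. The next lemma is an approximate, outcome-dependent analogue of the separation theorem for submodular functions [13].

**Lemma 5.** *There is a function $(m,\mu_1,\mu_2)$ of $(X,G)$, taking at most $2^{cnw\log w}$ values, such that $\Phi\lesssim\operatorname E(\mu_1+\mu_2)$ and, almost surely,*

$$\varphi_j\ge\mu_1+m(D_j),\qquad\psi_j+2w|j|\ge\mu_2-m(D_j)\qquad\text{for all }j\in\mathcal J.\tag{10}$$

*Proof.* For each outcome, define

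$$\gamma=\max_{m\in[-b,b]^{\mathcal E}}\Big\{\min_j\big[\varphi_j-m(D_j)\big]+\min_j\big[\psi_j+2w|j|+m(D_j)\big]\Big\}.$$

Replace the two minima by minima over distributions $p,p'$ on $\mathcal J$. The minimax theorem gives

$$\gamma=\min_{p,p'}\Big\{\sum_jp_j\varphi_j+\sum_jp_j'\big(\psi_j+2w|j|\big)+b\|u-u'\|_1\Big\},\tag{11}$$

where $u_e=\sum_jp_j\mathbf 1\{e\in D_j\}$, and $u'$ is defined likewise from $p'$. These are finite linear programs, so optimizers can be chosen measurably.

Round the optimal $m$ to the nearest integer vector, and let $\mu_1,\mu_2$ be the floors of the two resulting minima. Then (10) holds, and $\mu_1+\mu_2\ge\gamma-nw-2$. All $\varphi_j$ and $\psi_j$ are nonnegative, and they vanish at $j=(w,\dots,w)$. Thus $|\mu_1|,|\mu_2|\le cnw^2$, which gives the bound on the number of values.

It remains to show that $\Phi\lesssim\operatorname E\gamma$. Given $(X,G)$, draw profiles $\kappa$ and $\kappa'$ from the optimal $p$ and $p'$. Put $\bar u_e=\lfloor wu'_e\rfloor/w$, so that $\|u'-\bar u\|_1\le n$. Since $\bar u_{(t,i)}$ is nondecreasing in $i$, the set $D^\circ$ of Lemma 4 equals $D_{\kappa^\circ}$ for a random profile $\kappa^\circ$.

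Apply Lemma 4 to $X$ with $D=D_\kappa$ and $G'$ constant, and to $Z$ with $D=D_{\kappa'}$ and $G'=G$. By (8),

$$\operatorname E\varphi_{\kappa^\circ}\lesssim\operatorname E\varphi_\kappa+b\operatorname E\|u-u'\|_1,\qquad\operatorname E\psi_{\kappa^\circ}\lesssim\operatorname E\psi_{\kappa'}.$$

Also $\operatorname E|\kappa^\circ|\le\operatorname E|\kappa'|+n$, because $|j|=nw-|D_j|$. Combining these bounds with (11), we get
$$\Phi\le\operatorname E\big(\varphi_{\kappa^\circ}+\psi_{\kappa^\circ}+2w|\kappa^\circ|\big)\lesssim\operatorname E\gamma.\qquad∎$$

#### 3) From incidences to entropies

**Lemma 6.** *For every profile $\kappa$ that is a function of $(X,G)$,*

$$\tfrac12\Phi+\tfrac12\mathsf h(G)\lesssim H(X_\kappa,\kappa)-H(X_\kappa,\kappa|G)+H(Z_\kappa,\kappa|G)+w\operatorname E|\kappa|.\tag{12}$$

*Proof.* Let $\Lambda=(\kappa,m,\mu_1,\mu_2)$. It takes $N\le2^{cnw\log w}$ values with positive probability. For each such value $\lambda=(k,m,\mu_1,\mu_2)$, put

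$$f^\lambda(x)=\Pr(X=x,\Lambda=\lambda),\qquad F^\lambda(g,z)=\sqrt{p_G(g)}\,\Pr(Z=z,\Lambda=\lambda\,|\,G=g).$$

If $f^\lambda_j(\xi)>0$, then (10) gives $f_j^\lambda(\xi)\le\Pr(X_j=\xi)\le2^{-\mu_1-m(D_j)}$. The same reasoning applies to $Z_j$ for almost every $g$. Hence, for all $j$,

$$\|f^\lambda_j\|^2\le2^{-\mu_1-m(D_j)},\qquad\|F^\lambda_j\|^2\le2^{-\mu_2+m(D_j)+2w|j|}.$$

When these bounds are substituted in Lemma 3, the dependence on $j$ cancels:

$$\log\mathcal I_k(f^\lambda,F^\lambda)\lesssim w|k|-\tfrac12(\mu_1+\mu_2).\tag{13}$$

The function
$$\nu(\lambda,\xi,\zeta,g)=\frac{f^\lambda_k(\xi)\,F^\lambda_k(g,\zeta)\,\mathbf 1\{(\xi,\zeta)\in\mathcal R_k(g)\}}{N\,\mathcal I_k(f^\lambda,F^\lambda)}$$
is a probability density, and it is almost surely positive at $(\Lambda,X_\kappa,Z_\kappa,G)$. Gibbs' inequality gives

$$\begin{aligned}\mathsf h(G)+H(\Lambda,X_\kappa,Z_\kappa|G)\le{}&H(\Lambda,X_\kappa)+H(\Lambda,Z_\kappa|G)+\tfrac12\mathsf h(G)\\&+\log N+\operatorname E\log\mathcal I_\kappa(f^\Lambda,F^\Lambda).\end{aligned}$$

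Now use (13), Lemma 5, and $\log N\lesssim0$. ∎

#### 4) Completion of the proof

We apply Lemma 6 twice. First, take $\kappa=(0,\dots,0)$. This gives

$$\tfrac12\Phi\lesssim I(X;G)+H(Z|G)-\tfrac12\mathsf h(G).\tag{14}$$

Second, let $\kappa$ attain the minimum in the definition of $\Phi$. By (8),
$$H(X_\kappa,\kappa)+H(Z_\kappa,\kappa|G)+2w\operatorname E|\kappa|\lesssim\Phi.$$
Substituting this in (12) gives

$$H(X_\kappa,\kappa|G)+w\operatorname E|\kappa|\lesssim\tfrac12\Phi-\tfrac12\mathsf h(G).\tag{15}$$

Given $(X_\kappa,\kappa)$, the symbol $Y(t)$ takes at most $c\,2^{w\kappa_t}$ values. Therefore

$$H(Y|G)\lesssim H(X_\kappa,\kappa|G)+w\operatorname E|\kappa|.\tag{16}$$

Together, (14)–(16) give (2). ∎

## V. Achievability

We time-share among four schemes. Each is a known scheme with the precoding moved to the source, and each uses only two relays, labeled 1 and 2.

Let $A=\lfloor(\sqrt P/(2L^2))^{1/2}\rfloor$. The symbol $V$ carries the message, and $U,U_1,U_2$ are artificial noise. All are independent and uniform: on $[0:A^2-1]$ in Schemes 1 and 2, and on $[0:A-1]$ in Schemes 3 and 4. In this section, all quantities refer to one channel use.

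- **Scheme 1** (source knows $\mathbf h$; computation for jamming [5]):
$$X_1=\lfloor(h_2/h_1)(V-U)\rfloor,\qquad X_2=U.$$
- **Scheme 2** (source knows $\mathbf g$; message beamforming [14]):
$$X_1=\lfloor-(g_2/g_1)V\rfloor,\qquad X_2=V.$$
- **Scheme 3** (source knows $\mathbf h$; blind cooperative jamming [4]):
$$X_1=\lfloor(h_2/h_1)(V+AU_1)\rfloor,\qquad X_2=AU_2.$$
- **Scheme 4** (source knows $\mathbf g$; cooperative jamming [3]):
$$X_1=\lfloor(g_2/g_1)AV\rfloor,\qquad X_2=AU_2.$$

For large $P$, all inputs are integers in $[-\sqrt P,\sqrt P]$, so sending one to a relay costs at most one link d.o.f. In Schemes 1 and 2, the source sends both inputs. In Schemes 3 and 4, it sends only $X_1$, and relay 2 draws $U_2$ itself.

Each scheme defines a memoryless wiretap channel with input $V$ and outputs $(Y,S)$ and $(Z,S)$. By [2], the rate $I(V;Y|S)-I(V;Z|S)$ is achievable.

Let $\theta=g_1h_2/(g_2h_1)$. Both $\theta$ and $1/\theta$ have bounded support and bounded density. Indeed, given the other gains, each is one gain multiplied by a factor bounded away from zero and infinity. By Lemma 1, with $\sigma=h_2$ for $Y$ and $\sigma=g_2$ for $Z$, we may use the following outputs at the cost of a constant.

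| Scheme | $\bar Y$ | $\bar Z$ |
|---|---|---|
| 1 | $V$ | $\lfloor\theta V+(1-\theta)U\rfloor$ |
| 2 | $\lfloor(1-1/\theta)V\rfloor$ | $0$ |
| 3 | $V+A(U_1+U_2)$ | $\lfloor\theta V+A(\theta U_1+U_2)\rfloor$ |
| 4 | $\lfloor A(V/\theta+U_2)\rfloor$ | $A(V+U_2)$ |

**Lemma 7.** *Let $(\theta_1,\dots,\theta_K)$ have bounded support and bounded joint density, and let it be independent of the uniform variables below. For every positive integer $A$:*

*(a) If $U\sim\mathrm{Unif}[0:A^2-1]$, then $H(\lfloor(1-\theta_1)U\rfloor\,|\,\theta_1)\ge2\log A-c$.*

*(b) If $U_0,\dots,U_K$ are i.i.d. $\mathrm{Unif}[0:A-1]$, then*
$$H\Big(\Big\lfloor A^K\Big(U_0+\sum_{i=1}^K\theta_iU_i\Big)\Big\rfloor\,\Big|\,\theta_1,\dots,\theta_K\Big)\ge(K+1)\log A-c.$$

*Proof.* (a) Each output has at most $1+1/|1-\theta_1|$ preimages. The logarithm of this number has finite mean.

(b) Two distinct tuples with the same output have a difference $u$ satisfying $|u_0+\sum_i\theta_iu_i|<A^{-K}$. This forces $(u_1,\dots,u_K)\ne0$. For each of the at most $(2A)^K$ such vectors, $\sum_i\theta_iu_i$ is within $A^{-K}$ of an integer with probability at most $cA^{-K}$. In that case, at most two values of $u_0$ are possible. The expected number of preimages of the actual output is therefore bounded, and Jensen's inequality completes the proof. ∎

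In every scheme, $H(\bar Z|S)\le2\log A+c$. Adding a known real number inside a floor changes the entropy by at most one bit. Hence Lemma 7 gives the following.

- In Scheme 1, $I(V;\bar Y|S)=2\log A$ and $H(\bar Z|V,S)\ge2\log A-c$.
- In Scheme 2, $I(V;\bar Y|S)\ge2\log A-c$ and $\bar Z$ is constant.
- In Scheme 3, $V=\bar Y\bmod A$ and $H(\bar Z|V,S)\ge2\log A-c$.
- In Scheme 4, $H(\bar Y|S)\ge2\log A-c$, $H(\bar Y|V,S)\le\log A$, and $I(V;\bar Z|S)\le1$.

Thus Schemes 1 and 2 achieve one secure d.o.f. with two unit links. Schemes 3 and 4 achieve $\frac12$ with one unit link.

*Proof for the achievability part of Theorem 1.* Choose $0\le\beta_k\le\min\{\alpha_k,1\}$ so that $\frac12\sum_k\beta_k$ equals (1). The vector $\beta$ lies in the polytope $\{\beta\in[0,1]^M:\sum_k\beta_k\le2\}$, whose vertices are the binary vectors with at most two ones. Write $\beta$ as a convex combination of these vertices, and time-share accordingly.

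At a vertex with two ones, use Scheme 1 or 2 on the corresponding relays. At a vertex with a single one, use Scheme 3 or 4, with any other relay as the helper. At the origin, stay silent. The choice within each pair of schemes depends on which channel the source knows. Scaling the active time by $1-\epsilon$ meets the link constraints for large $P$. Letting $\epsilon\to0$ gives (1). ∎

## VI. Generalization to $K$ Informed Relays

Now suppose that $K$ of the relays know $\mathbf h$, causally or noncausally, and that the others are blind. No relay is given $\mathbf g$. We take equal links, $\alpha_1=\dots=\alpha_M=\alpha$.

**Theorem 3.** *Let $K'=\min\{K,M-1\}$. Whether the source knows $\mathbf h$ alone or both $\mathbf h$ and $\mathbf g$,*

$$d_s=\min\Big\{M\alpha,\ \frac{M\alpha+K'}{K'+2},\ 1\Big\}.$$

For $K=0$, this is the symmetric case of Theorem 1. For $K\ge M-1$, it is the value found in [5, Theorem 6] for $M$ relays with the legitimate CSI and a source with no CSI. So the gain that [5] obtains from the eavesdropper's CSI at the relays disappears entirely if that CSI is delivered to the source instead.

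### A. Converse

Inequalities (3) and (4) remain valid, and they give $d_s\le\min\{M\alpha,1\}$. Lemma 2(a) also remains valid with $T=J$.

Let $\mathcal B$ be the set of blind relays. For each informed relay $k$, let $r_k=H(\bar X_k|J,S)$. The relay inputs are independent given $(J,S)$. As in [5], we condition the last entropy in (3) on the other inputs and use $|h_k|\ge1/L$. This gives

$$nR\lesssim H(\bar Y|S)-r_k,\qquad k\notin\mathcal B.\tag{17}$$

If $\mathcal B\ne\emptyset$, we may instead condition on all the informed inputs. Lemma 2(b) then gives

$$nR\lesssim H(\bar Y|S)-H(\bar Y_{\mathcal B}|J,S)\lesssim H(\bar Y|S)-H(\bar Z_{\mathcal B}|J,S)+I(J;\mathbf h).\tag{18}$$

Thus the blind relays together count as a single source of randomness. From (4),

$$nR\lesssim H(J|S)-H(\bar Z|S)+H(\bar Z_{\mathcal B}|J,S)+\sum_{k\notin\mathcal B}r_k.\tag{19}$$

There are $K'+1$ inequalities in (17) and (18), whether or not $\mathcal B$ is empty. Add them to (19) and apply Lemma 2(a):

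$$\begin{aligned}(K'+2)nR&\lesssim H(J|S)+I(J;\mathbf h)+I(J;\mathbf g|\mathbf h)+K'H(\bar Y|S)\\&\lesssim H(J)+K'n\log Q.\end{aligned}$$

Hence $(K'+2)d_s\le M\alpha+K'$. ∎

### B. Achievability

By time-sharing, it suffices to achieve the points
$$(M\alpha,d_s)=(2,1)\qquad\text{and}\qquad(M\alpha,d_s)=\Big(\frac{K'}{K'+1},\frac{K'}{K'+1}\Big).$$
Theorem 1 gives the first. The second is trivial if $K'=0$. For $K'\ge1$, we use blind cooperative jamming [4], aligning all noise with that of one reference relay.

Fix a relay $k$ to carry the message. Choose a set $\mathcal A$ of $K'$ informed relays and a reference relay $q\notin\mathcal A$ such that $k\in\mathcal A\cup\{q\}$. If $k$ is blind, take $q=k$.

Let $A=\lfloor(\sqrt P/L^2)^{1/(K'+1)}\rfloor$ and $B=A^{K'}$. The source sends $V\sim\mathrm{Unif}[0:B-1]$ to relay $k$. Each relay $i\in\mathcal A\cup\{q\}$ draws its own $U_i\sim\mathrm{Unif}[0:A-1]$ and transmits

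$$X_i=\frac{h_q}{h_i}\big(BU_i+V\,\mathbf 1\{i=k\}\big).$$

The remaining relays are silent. The power constraint is met, and relay $q$ needs no CSI.

Put $\theta_i=g_ih_q/(g_qh_i)$, so that $\theta_q=1$. By Lemma 1, we may use the outputs

$$\bar Y=V+B\sum_iU_i,\qquad\bar Z=\Big\lfloor\theta_kV+B\Big(U_q+\sum_{i\in\mathcal A}\theta_iU_i\Big)\Big\rfloor.$$

The first determines $V$. The vector $(\theta_i)_{i\in\mathcal A}$ has bounded support and bounded density, so Lemma 7(b) gives $H(\bar Z|V,S)\ge\log(AB)-c$. Since $H(\bar Z|S)\le\log(AB)+c$, the secrecy rate is at least $\log B-c$, at a link rate of $\log B$. Both have d.o.f. $K'/(K'+1)$. Letting each of the $M$ relays carry the message for an equal fraction of time gives the second point. ∎

## VII. Conclusion

We determined the secure d.o.f. of the single-antenna, i.i.d. fast-fading diamond-wiretap channel with an informed source and blind relays, for arbitrary link capacities. For equal links, we also allowed any number of relays to know the legitimate channel. In both settings, a source that knows the legitimate channel gains no secure d.o.f. from the eavesdropper's CSI. Whatever that CSI gains over the air, it costs on the links. Theorem 2 makes this precise, and it does not depend on the diamond topology.

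Our converse uses fast fading in an essential way, since a fixed channel could be described to the relays at a vanishing rate. The trade-off for intermediate coherence times remains open, as does the case of a multi-antenna eavesdropper.

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[3] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," *IEEE Trans. Inf. Theory*, 2014.

[4] P. Mukherjee, J. Xie, and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks with no eavesdropper CSIT," arXiv:1506.06114.

[5] S.-H. Lee, W. Zhao, and A. Khisti, "Secure degrees of freedom of the Gaussian diamond-wiretap channel," arXiv:1512.06291.

[6] S.-H. Lee and A. Khisti, "The wiretapped diamond-relay channel," arXiv:1606.05954.

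[7] S.-H. Lee and A. Khisti, "The Gaussian diamond-wiretap channel with rate-limited relay cooperation," *IEEE Commun. Lett.*, 2017.

[8] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling a conjecture by Lapidoth, Shamai and Wigger on the collapse of degrees of freedom under finite precision CSIT," arXiv:1403.1541.

[9] Y. Fu and K. Ren, "Incidence estimates for α-dimensional tubes and β-dimensional balls in ℝ²," arXiv:2111.05093.

[10] L. Guth, N. Solomon, and H. Wang, "Incidence estimates for well spaced tubes," *Geom. Funct. Anal.*, 2019.

[11] L. A. Vinh, "The Szemerédi–Trotter type theorem and the sum-product estimate in finite fields," *European J. Combin.*, 2011.

[12] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, 1986.

[13] A. Frank, "An algorithm for submodular functions on graphs," *Ann. Discrete Math.*, 1982.

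[14] A. Khisti and G. W. Wornell, "Secure transmission with multiple antennas I: The MISOME wiretap channel," *IEEE Trans. Inf. Theory*, 2010.
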